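\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\CFOF}{\mathrm{CFOF}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Hubness Bounds the Fraction of False Nearest Neighbors:\\
What the Concentration of CFOF Certifies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the reliability of a nearest neighbor graph built from noisy
high-dimensional data can be certified from its in-degrees alone. Let an
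arbitrary set of $n$ points be observed in additive noise of unknown magnitude,
with independent coordinates of kurtosis $\kappa>1$. Let $H$ be the mean absolute
deviation of the reverse $k$-nearest neighbor counts, divided by $k$. We prove
that the fraction of observed neighbors which are not $(1+\eps)$-approximate
neighbors of the noiseless points is at most $c_\kappa H+o(1)$, where
\[
c_\kappa=\max\Big\{1,\ \frac{\pi}{4\arctan(\sqrt{\kappa-1}/2)}\Big\}.
\]
For Gaussian noise $c_3\approx1.276$. For sub-Gaussian noise the bound holds
whenever $k\to\infty$ and the effective dimension of the noise is much larger than
$\eps^{-2}\log(en/k)$. The constant is optimal for every $\kappa>1$, and no constant
works for $\kappa=1$. It follows that the Concentration Free Outlier Factor (CFOF)
can concentrate only if almost all observed neighbors are approximately correct.
When the noise dominates the distances we characterize the concentration of CFOF,
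with the known result for i.i.d.\ coordinates as the case of zero signal. In this
regime we also prove that the mean error of CFOF equals the mean error of the
individual neighbor ranks up to a factor $2c_\kappa$.
\end{abstract}

\noindent\textbf{Keywords:} nearest neighbors, hubness, concentration of outlier
scores, kurtosis, high-dimensional noise.

\section{Introduction}

Many methods for outlier detection, clustering and visualization begin by joining
each point to its $k$ nearest neighbors. Beyer et al.\ \cite{Beyer} asked when these
neighbors are meaningful. They showed that in high dimension the nearest and the
farthest point may lie at almost the same distance, and this \emph{distance
concentration} has since served as the usual warning sign \cite{Durrant,Zimek}.

A second phenomenon concerns the number $\N_k(x)$ of points that have $x$ among
their $k$ nearest neighbors. In high dimension these counts are often very uneven
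\cite{Newman,Radovanovic10}, an effect called \emph{hubness}, whose origin has been
debated \cite{Low}. The counts are also used as outlier scores
\cite{Hautamaki,Radovanovic15}. Angiulli \cite{CFOF} inverted them to obtain the
\emph{Concentration Free Outlier Factor} (CFOF). For data with i.i.d.\ coordinates he
found its limiting distribution and showed that it does not concentrate as long as
the kurtosis exceeds one, whereas distance-based and density-based scores do.

Data with i.i.d.\ coordinates can be regarded as pure noise. So this result leaves
open what the spread of CFOF means when there is a structure to be found, and
whether the score is then protected from the noise. To ask these questions one
needs a ground truth. Following Vandaele et al.\ \cite{Vandaele}, we write the data
as signal plus noise, and call a neighbor meaningful if it is also a neighbor in
the signal. Vandaele et al.\ computed the probability that noise reverses a
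comparison between two distances, and showed that neighbors can be correct even
though distances concentrate. Their criterion is expressed through the noise
variance and the true distances, which are not observed. Spectral methods recover
the true neighbors provided that the signal lies in a low-dimensional subspace
\cite{Abdullah,Kannan}. Property testers check whether a graph is the neighbor graph
of the observed points \cite{Fichtenberger}, which is a different question. We know
of no earlier bound on the number of false neighbors that can be computed from the
graph and is valid for every signal.

\smallskip
We prove such a bound. Let $H$ be the average of $|\N_k(x)/k-1|$ over the dataset,
and let $F_\eps$ be the fraction of edges whose true length exceeds the true $k$-th
neighbor distance by a factor greater than $1+\eps$. Our main result,
Theorem~\ref{th:main}, states that with probability tending to one
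\begin{equation}\label{eq:intro}
F_\eps\le c_\kappa H+o(1).
\end{equation}
Nothing is assumed about the signal, and neither the magnitude nor the covariance
of the noise enters the bound. For Gaussian noise, for example, counts that deviate
from $k$ by $10\%$ on average certify asymptotically that $87\%$ of the edges are
correct up to the tolerance. When the true neighbor distances are small compared
with the norm of isotropic noise, no tolerance is needed. If in addition the signal
has no hubs, the fraction of false neighbors lies between $H/2$ and $c_\kappa H$, so
that hubness measures it.

The constant $c_\kappa$ is the best possible for every noise distribution, and the
tolerance cannot be removed in general (Theorem~\ref{th:sharp}). A bound in the
opposite direction is impossible for arbitrary signals, since the hubs may belong
to the signal.

\smallskip
There are two consequences for CFOF. The first is that its concentration is a
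favorable event: for every signal, it implies that almost all neighbors are
approximately correct. From this point of view, CFOF fails to concentrate on i.i.d.\
data because the noise chooses the neighbors. The second is that freedom from
concentration does not protect the score from noise. A CFOF score pools the
rankings of all the points, so their errors might be expected to average out. They
do not. When Gaussian noise dominates the distances, the mean error of the score is
asymptotically at least $39\%$ of the mean error of a single rank
(Theorem~\ref{th:error}).

\smallskip
The proof starts from a known mechanism. The squared norm of the noise of a point
is added to all of its squared distances \cite{ElKaroui,Landa}, and in i.i.d.\ data
the points of small norm become the hubs \cite{Radovanovic10,Angiulli18}. We show
that the covariance between this norm and the presence of an incoming edge always
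has the same sign, so that contributions of different edges cannot cancel. A
related sign property underlies the convex influences of \cite{De}. Quantitatively,
an edge present with probability $p$ contributes at least $p(1-p)/c_\kappa$ to the
total deviation of the counts. On the other hand, because a neighbor list has
fixed length, the sum of $p(1-p)$ over its candidates bounds its expected number of
false entries. Both statements concern short edges. A separation of scales reduces
an arbitrary signal to that case.

\smallskip
Section~\ref{sec:def} defines the model and relates hubness to CFOF.
Section~\ref{sec:main} proves \eqref{eq:intro} and its optimality.
Section~\ref{sec:cfof} derives the consequences for CFOF, and
Section~\ref{sec:concl} discusses what remains open.

\section{False neighbors and reverse neighbor counts}\label{sec:def}

We first fix the model (Section~\ref{sec:model}), and then compare its error
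measures with distance concentration (Section~\ref{sec:dc}) and with CFOF
(Section~\ref{sec:hub}).

\subsection{Definition}\label{sec:model}

The \emph{signal} is any list of points $z_1,\dots,z_n\in\mathbb R^d$. The dataset is
\[
X_i=z_i+\xi_i,\qquad \xi_i=(\sigma_1\zeta_{i1},\dots,\sigma_d\zeta_{id}),
\]
where $\sigma_a\ge0$ and the $\zeta_{ia}$ are independent copies of a variable $\zeta$
with mean $0$, variance $1$ and kurtosis $\kappa=\E\zeta^4<\infty$. Since distances are
invariant under rotation, this includes Gaussian noise with any covariance matrix.
The \emph{effective dimension} of the noise is
\[
D=\sum_{a=1}^d\sigma_a^4\big/\sigma_{\max}^4 ,
\]
which equals $d$ in the isotropic case.

Each index $i$ ranks itself first and the other indices by their Euclidean distance
from $X_i$, with ties broken by index. We write $\rk_i(j)$ for the rank of $j$, and
\[
\NN_k(i)=\{j:\rk_i(j)\le k\},\qquad \N_k(j)=|\{i:j\in\NN_k(i)\}| .
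\]
The $nk$ pairs $(i,j)$ with $j\in\NN_k(i)$ are the \emph{edges}. A superscript $0$
denotes the same object computed from the signal, and $R_i$ is the distance from
$z_i$ to its $k$-th nearest neighbor in the signal.

\begin{definition}[False neighbors]
A pair $(i,j)$ is \emph{false} if $j\notin\NN_k^0(i)$. For $\eps>0$, it is
\emph{$\eps$-false} if $\norm{z_i-z_j}>(1+\eps)R_i$. We denote by $F$ and $F_\eps$ the
fractions of the edges that are false and $\eps$-false, respectively.
\end{definition}

\begin{definition}[Hubness]
The \emph{hubness} of the dataset is
\[
H=H_k=\frac1{nk}\sum_{j=1}^n|\N_k(j)-k| .
\]
For deterministic numbers $\nu_j\ge0$ with sum $nk$ we also put
$H(\nu)=\frac1{nk}\sum_j|\N_k(j)-\nu_j|$.
\end{definition}

Clearly $F_\eps\le F$. The two edge sets have symmetric difference of size $2nkF$,
and therefore
\begin{equation}\label{eq:easy}
|H-H^0|\le H(\N_k^0)\le 2F .
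\end{equation}

\subsection{Relationship with distance concentration}\label{sec:dc}

For illustration, take $n=d$ equally spaced points on a circle of radius
$r=o(\sqrt d)$, add standard Gaussian noise, and let $k=\lceil\varrho n\rceil$. All
observed distances are $(1+o(1))\sqrt{2d}$, whatever the value of $r$. Squared
distances vary by order $r^2$ because of the signal and by order $\sqrt d$ because of
the noise. Hence $F\to0$ when $r\gg d^{1/4}$, and $F\to1-\varrho$ when $r\ll d^{1/4}$.
This is the threshold of \cite{Vandaele}. Distances concentrate on both sides of it,
but hubness separates the two sides: $H\to0$ in the first case by \eqref{eq:easy},
while Theorem~\ref{th:main} keeps $H$ away from zero in the second.

\subsection{Relationship between hubness and CFOF}\label{sec:hub}

Let $C_k(j)=\min\{K:\N_K(j)\ge k\}$. The score introduced in \cite{CFOF} is
$\CFOF_\varrho(j)=C_{\lceil\varrho n\rceil}(j)/n$. Adapting the definition given there to
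sequences of datasets with $n\to\infty$, we say that CFOF \emph{concentrates at}
$\varrho\in(0,1)$ if there are reference values $\alpha_n>0$ such that, for each $t>0$,
the fraction of points with $|\CFOF_\varrho(j)/\alpha_n-1|>t$ tends to zero in
probability. Let $A_t$ be the fraction of points with $C_k(j)>(1+t)k$.

\begin{lemma}\label{lem:cfof}
Every dataset satisfies $H_k\le2(t+A_t)$ for all $t>0$. If CFOF concentrates at
$\varrho$, then $H_{\lceil\varrho n\rceil}\to0$ in probability. If the latter holds for
every $\varrho$ in an open interval, then CFOF concentrates throughout that interval.
\end{lemma}

\begin{proof}
Let $K=\min\{n,\lfloor(1+t)k\rfloor\}$. If $C_k(j)\le K$, then
$(k-\N_k(j))_+\le\N_K(j)-\N_k(j)$. These nonnegative differences sum to $n(K-k)$ over
all $j$. Thus
\[
nkH_k=2\sum_j(k-\N_k(j))_+\le2nkt+2nkA_t .
\]

Suppose that CFOF concentrates at $\varrho$, and fix $0<t\le1/4$. Let $K$ be the
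largest integer below $(1-t)\alpha_nn$. All but $o_P(n)$ points have $\N_K(j)<k$.
Summing the counts gives $K\le k+o_P(n)$, so $(1-t)\alpha_n\le\varrho+o_P(1)$. Since
$(1+t)/(1-t)<1+3t$, we obtain $A_{3t}\to0$ and $H_k\le6t+o_P(1)$.

Finally, if $k<K<C_k(j)$ or $C_k(j)\le K<k$, then $|\N_K(j)-K|\ge|K-k|$. The fraction
of such points is at most $KH_K/|K-k|$. Take $K=\lceil(1\pm t)\varrho n\rceil$ with $t$
small.
\end{proof}

\section{Certification property of reverse neighbor counts}\label{sec:main}

Section~\ref{sec:prelim} disposes of the long edges, and Section~\ref{sec:kurt}
computes the constant. Sections~\ref{sec:edge} and~\ref{sec:list} analyze a single
edge and a single neighbor list. The main theorem is proved in
Section~\ref{sec:thm} and shown to be optimal in Section~\ref{sec:sharp}.

\subsection{Preliminaries}\label{sec:prelim}

Put $L=\log(en/k)$. We consider a sequence of instances in which the law of $\zeta$
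is fixed, while $n,k,d,\eps$, the scales $\sigma_a$ and the signal may all vary.

\begin{assumption}\label{ass}
We have $\kappa>1$, $k<n$, $k\to\infty$, $0<\eps\le1$ and $\eps^2D/L\to\infty$. In
addition, either $\zeta$ is sub-Gaussian or $n/k$ is bounded.
\end{assumption}

This assumption is in force up to the end of Section~\ref{sec:thm}. All estimates
are uniform in the indices of the points. We rescale so that $\sigma_{\max}=1$, write
$s=\sqrt D$, and fix a sequence $\omega\to\infty$ so slow that
\begin{equation}\label{eq:omega}
\omega^5\sqrt L=o(\eps s).
\end{equation}
For $i\ne j$ define
\begin{gather*}
w_{ij}=z_j-z_i,\qquad m_{ij}=\norm{w_{ij}}^2-2\ip{w_{ij}}{\xi_i},\\
Y_j=\norm{\xi_j}^2-\E\norm{\xi_j}^2,\qquad
\ell_{ij}=2\ip{w_{ij}-\xi_i}{\xi_j},\qquad S_{ij}=Y_j+\ell_{ij}.
\end{gather*}
Then $\norm{X_i-X_j}^2=\norm{\xi_i}^2+\E\norm{\xi_j}^2+m_{ij}+S_{ij}$. So $i$ ranks the
other points by $m_{ij}+S_{ij}$, and $S_{ij}$ has mean zero given $\xi_i$.

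If $\zeta$ is sub-Gaussian, the inequalities of Hoeffding and Bernstein
\cite[Chapter 2]{Vershynin} give a constant $c>0$ such that, for every nonzero
vector $b$ and $t\ge0$,
\begin{equation}\label{eq:tails}
\begin{gathered}
\Pr\Big[\big|\textstyle\sum_ab_a\zeta_{ja}\big|\ge t\norm b\Big]\le2e^{-ct^2},\\
\Pr[|Y_j|\ge ts]+\Pr[|\ip{\xi_i}{\xi_j}|\ge ts]\le4e^{-c\min\{t,s\}^2}.
\end{gathered}
\end{equation}
With only a fourth moment, these probabilities are $O(t^{-2})$ by Chebyshev's
inequality. Under either alternative of Assumption~\ref{ass}, they are therefore
$o(k/n)$ whenever $t/\sqrt L\to\infty$.

Call a pair $(i,j)$ \emph{long} if $\norm{w_{ij}}>s/\omega^2$.

\begin{lemma}\label{lem:long}
For each $i$, the expected number of long $\eps$-false edges $(i,j)$ is $o(k)$.
\end{lemma}

\begin{proof}
Say that $j\ne i$ is regular if
$\big|m_{ij}+S_{ij}-\norm{w_{ij}}^2\big|\le\omega\sqrt L\,(s+\norm{w_{ij}})$. By the tail
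bounds, the expected number of irregular indices is $o(k)$.

Let $(i,j)$ be long and $\eps$-false, put $x=\norm{w_{ij}}$, and let
$j'\in\NN_k^0(i)\setminus\{i\}$. Then
\[
x^2-\norm{w_{ij'}}^2\ge x(x-R_i)\ge\eps x^2/2\ge\eps sx/(2\omega^2).
\]
If $j$ and $j'$ are regular, the noise changes this difference by at most
$2\omega\sqrt L(s+x)\le4\omega^3\sqrt L\,x$. By \eqref{eq:omega}, $i$ then ranks $j'$ before
$j$. So if some regular $j$ of this kind belongs to $\NN_k(i)$, all regular true
neighbors belong to it as well, and the number of false entries is at most the
number of irregular indices. Otherwise all the edges being counted end at irregular
indices, and the same bound holds.
\end{proof}

We next isolate a set of points whose neighbors are at short range. Consider the
numbers $\theta=4^g/\omega^2$ for integers $1\le g\le\log_4\omega$. The intervals
$(\theta s/4,\theta s]$ are disjoint and their number tends to infinity, so one of them
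contains only $o(n)$ of the radii $R_i$. Fix this $\theta$, note that
$\theta\le1/\omega\to0$, and put
\[
V=\{i:R_i\le\theta s/4\},\qquad V'=\{j:R_j\le\theta s\},\qquad
J_i=\{j\ne i:\norm{w_{ij}}\le\theta s/2\}.
\]
Write $T_i=\NN_k^0(i)\setminus\{i\}$. The triangle inequality gives
$R_j\le R_i+\norm{w_{ij}}$, so
\begin{equation}\label{eq:closed}
|V'|=|V|+o(n),\qquad T_i\subseteq J_i\subseteq V'\quad(i\in V).
\end{equation}
If $i\notin V$, every $\eps$-false pair $(i,j)$ is long. If $i\in V$, every pair
$(i,j)$ with $j\notin J_i\cup\{i\}$ is long and $\eps$-false. Let $e_{ij}$ indicate that
$(i,j)$ is an edge. Lemma~\ref{lem:long} yields
\begin{align}
nk\,\E F_\eps&\le\sum_{i\in V}\ \sum_{j\in J_i\setminus T_i}\E e_{ij}+o(nk),
\label{eq:redF}\\
\sum_{i\in V}\sum_{j\in J_i}\E e_{ij}&=k|V|+o(nk).\label{eq:mass}
\end{align}

\subsection{The kurtosis constant}\label{sec:kurt}

Let $\varphi=\arctan(\sqrt{\kappa-1}/2)$, so that $c_\kappa=\max\{1,\pi/(4\varphi)\}$. This
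constant is about $1.868$ for uniform noise, about $1.276$ for Gaussian noise, and
equal to $1$ for $\kappa\ge5$. Let $\Phi$ be the standard normal distribution function,
let $U,U'$ be independent standard normal variables, and define for $p\in[0,1]$
\[
\psi(p)=\E\big[\one\{U\sin\varphi+U'\cos\varphi\le\Phi^{-1}(p)\}\,\mathrm{sign}(-U)\big].
\]
The probability of the event in braces given $U=x$ is
\begin{equation}\label{eq:Pi}
\Pi(p,x)=\Phi\Big(\frac{\Phi^{-1}(p)\sqrt{\kappa+3}-x\sqrt{\kappa-1}}{2}\Big).
\end{equation}
This is Angiulli's formula for the normalized reverse neighbor count in i.i.d.\ data
\cite{Angiulli18,CFOF}. Here it will describe one edge at a time, with a different
value of $p$ for each edge.

\begin{lemma}\label{lem:psi}
For all $p\in[0,1]$ we have $p(1-p)/c_\kappa\le\psi(p)\le p$. Moreover
$\psi(1/2)=\varphi/\pi$.
\end{lemma}

\begin{proof}
The upper bound and the cases $p\in\{0,1\}$ are clear. Put $t=\Phi^{-1}(p)$ and
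$W=U\sin\varphi+U'\cos\varphi$, so that $\psi(p)=2\Pr[W\le t,U\le0]-p$. The derivative of
the standard bivariate normal distribution function with respect to the correlation
is the bivariate density \cite{Plackett}. Integrating from correlation $0$ to
$\sin\varphi$ gives Owen's integral \cite{Owen},
\[
\psi(p)=\frac1\pi\int_0^\varphi\exp\Big(-\frac{t^2}{2\cos^2\beta}\Big)\,d\beta .
\]
In particular $\psi(1/2)=\varphi/\pi$. For $\varphi=\pi/4$, the variables $W$ and
$W'=(U'-U)/\sqrt2$ are independent standard normals, and $U\le0$ means $W\le W'$. In
that case $\psi(p)=2(p-p^2/2)-p=p(1-p)$. The lower bound for other angles follows
because the integrand is positive and nonincreasing.
\end{proof}

\subsection{Behavior of a single edge}\label{sec:edge}

Let $h_j=1$ if $Y_j\le0$, and $h_j=-1$ otherwise. We write $\Pr_i$ and $\E_i$ for
probability and expectation given $\xi_i$.

\begin{lemma}\label{lem:edge}
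There are events $\mathcal G_i$, determined by $\xi_i$ and of probability $1-o(1)$,
such that the following hold uniformly on $\mathcal G_i$ and over $j\in J_i$.
\begin{enumerate}
\item[(a)] Given $\xi_i$, the pair $(Y_j,\ell_{ij})/s$ converges in distribution to
$(\sqrt{\kappa-1}\,U,\,2U')$.
\item[(b)] There is an absolute constant $c_0>0$ such that, for every fixed $M$,
eventually $\Pr_i[S_{ij}<-ys]\ge c_0e^{-y^2/4}$ for all $0\le y\le M\sqrt L$.
\item[(c)] Let $B$ be an event $\{S_{ij}\le r\}$ or $\{S_{ij}<r\}$, and let
$p=\Pr_i[B]$. Then, uniformly in $r$,
\[
\E_i[\one_Bh_j]\ge\frac{p(1-p)}{c_\kappa}-o\Big(p+\frac kn\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ell_{ij}=\ell'+\ell''$ with $\ell'=\sum_ab'_a\zeta_{ja}$ and
$\ell''=\sum_ab''_a\zeta_{ja}$, where
\[
b'_a=-2\sigma_a^2\zeta_{ia}\one\{|\zeta_{ia}|\le\omega\},\qquad
b''_a=2\sigma_a(w_{ij})_a-2\sigma_a^2\zeta_{ia}\one\{|\zeta_{ia}|>\omega\}.
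\]
The three sums
\[
\norm{b'}^2-4D,\qquad\sum_a\sigma_a^2b'_a,\qquad
\sum_a\sigma_a^4\zeta_{ia}^2\one\{|\zeta_{ia}|>\omega\}
\]
have mean $o(D)$ and variance $O(D)$. So for a deterministic sequence $\delta\to0$, the
event $\mathcal G_i$ that all three are at most $\delta D$ in absolute value has
probability $1-o(1)$. Fix $\xi_i$ in this event. Since $\norm{w_{ij}}=o(s)$, we have
$\norm{b''}=o(s)$. The variables $Y_j$ and $\ell'$ have variances $(\kappa-1)D$ and
$(4+o(1))D$, and covariance $\E\zeta^3\sum_a\sigma_a^2b'_a=o(D)$. They are weighted sums
of copies of $\zeta^2-1$ and $\zeta$, with weights at most $2\omega=o(s)$ in absolute
value. Lindeberg's theorem now gives (a).

To prove the uniform statements (b) and (c), it suffices to take an arbitrary
sequence of admissible choices and verify them along a subsequence. Write $r=-ys$.
We may assume that one of three cases occurs.

\emph{Case 1: $y$ has a limit in $[-\infty,\infty)$.} Then $p$ has a positive limit, and
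(c) follows from (a) and Lemma~\ref{lem:psi}. Statement (b) follows from (a) too, since
$\Phi(-y/\sqrt{\kappa+3})\ge\Phi(-y/2)\ge2c_0e^{-y^2/4}$ for $y\ge0$ and a suitable $c_0$.

\emph{Case 2: $y/\sqrt L\to\infty$.} Only (c) is at issue. Since $\norm{b'+b''}=O(s)$,
the tail bounds give $p=o(k/n)$, which implies (c).

\emph{Case 3: $y\to\infty$ and $y=O(\sqrt L)$.} Here $L\to\infty$, so $\zeta$ is
sub-Gaussian. The $a$-th summand of $Y_j+\ell'$ has sub-exponential norm
$O(\omega\sigma_a^2)$. Put $t=\lambda y/s$ for a fixed real $\lambda$. Then $\omega^3t\to0$ by
\eqref{eq:omega}, and Taylor expansion of each factor gives
\[
\log\E_ie^{t(Y_j+\ell')}=\tfrac12t^2(\kappa+3+o(1))D+O\Big(|t|^3\omega^3\sum_a\sigma_a^6\Big)
=\tfrac12(\kappa+3)\lambda^2y^2+o(y^2).
\]
The same holds for $\ell'$ alone, with $4$ in place of $\kappa+3$. By the
G\"artner--Ellis theorem \cite[Theorem 2.3.6]{Dembo}, $(Y_j+\ell')/(ys)$ and $\ell'/(ys)$
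satisfy large deviation principles with speed $y^2$ and rate functions
$x^2/(2(\kappa+3))$ and $x^2/8$. Adding $\ell''$ does not change them, because
\eqref{eq:tails} gives $y^{-2}\log\Pr_i[|\ell''|>\eta ys]\to-\infty$ for each $\eta>0$.
Consequently
\[
\log\Pr\nolimits_i[S_{ij}<-ys]\sim-\frac{y^2}{2(\kappa+3)},\qquad
\log\Pr\nolimits_i[\ell_{ij}\le-ys]\sim-\frac{y^2}8 .
\]
The first relation gives (b). Since $\kappa>1$, the two together give
$\Pr_i[B,\,Y_j>0]\le\Pr_i[\ell_{ij}\le-ys]=o(p)$. Hence $\E_i[\one_Bh_j]=p-o(p)$, and (c)
follows from $c_\kappa\ge1$.
\end{proof}

The error term in (c) is small enough to be summed over all $n$ candidates of a
list, even when $n$ is much larger than $k$. Note also that $\E h_j=o(1)$, by the
central limit theorem for $Y_j$.

\subsection{Behavior of a single neighbor list}\label{sec:list}

We replace the list of $i$ by one whose entries are independent given $\xi_i$. Let
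\[
r_i=\inf\Big\{r:\sum_{j\ne i}\Pr\nolimits_i[m_{ij}+S_{ij}\le r]\ge k-1\Big\}.
\]
Let $I_{ij}$ indicate the event $m_{ij}+S_{ij}\le r_i$ for $j\le j_0$, and the event
$m_{ij}+S_{ij}<r_i$ for $j>j_0$. Put $p_{ij}=\E_iI_{ij}$. Raising $j_0$ by one raises
$\sum_jp_{ij}$ by at most one, so $j_0$ can be chosen, as a function of $\xi_i$, to make
\begin{equation}\label{eq:sum}
k-1\le\sum_{j\ne i}p_{ij}\le k .
\end{equation}
Both $\{j\ne i:I_{ij}=1\}$ and $\NN_k(i)\setminus\{i\}$ are initial segments of the order
in which $i$ ranks the other points. By conditional independence,
\begin{equation}\label{eq:couple}
\E\sum_{j\ne i}|I_{ij}-e_{ij}|=\E\Big|\sum_{j\ne i}I_{ij}-(k-1)\Big|\le\sqrt k+1=o(k).
\end{equation}

\begin{lemma}\label{lem:list}
For $i\in V$,
\[
\sum_{j\in J_i\setminus T_i}\E e_{ij}\le
\E\Big[\one_{\mathcal G_i}\sum_{j\in J_i}p_{ij}(1-p_{ij})\Big]+o(k).
\]
\end{lemma}

\begin{proof}
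We drop the index $i$ from $J,T,w,m,S$ and $p$. Fix $\tau\in(0,1)$. Call $j\in J$
\emph{favored} if $m_j<\norm{w_j}^2-\tau s$, and \emph{penalized} if
$m_j>\norm{w_j}^2+\tau s$. Each of these events has probability
$O(\theta^2/\tau^2)=o(1)$. Let $\mathcal X$ be the set of favored indices with $p_j>\tau$.

\emph{Step 1: $\E|\mathcal X|=o(k)$.} By \eqref{eq:sum} we always have
$|\mathcal X|\le k/\tau$, so it suffices to show that $|\mathcal X|=o_P(k)$. By
Lemma~\ref{lem:edge}(a) there is a constant $M>0$ such that eventually, on
$\mathcal G_i$, the inequality $p_j>\tau$ implies $m_j\le r_i+Ms$. Choose a constant $A$
with $c_0e^{-(M+1)^2}(A-2)>1$. If $n/k$ is bounded, require also that $Ak\ge n$.

If $|J|\le Ak$, the expected number of favored indices is $o(k)$ and we are done.
Otherwise $\zeta$ is sub-Gaussian, and by continuity there is a deterministic number
$u$ such that
\[
\sum_{j\in J}e^{-x_j^2}=Ak,\qquad\text{where }x_j=(\norm{w_j}^2-u)_+/s .
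\]
A favored index with $m_j\le u$ satisfies $2\ip{w_j}{\xi_i}\ge s\max\{\tau,x_j\}$. By
\eqref{eq:tails} this has probability at most
$2\exp(-c(\tau^2+x_j^2)/(2\theta^2))=o(1)\,e^{-x_j^2}$. So the expected number of such
indices is $o(k)$. It remains to show that $r_i+Ms\le u$ with probability $1-o(1)$.

The indices with $x_j^2>L$ contribute at most $ne^{-L}\le k$ to the sum defining $u$.
The penalized indices contribute $o(k)$ in expectation, hence at most $k$ with
probability $1-o(1)$. Each remaining index has $m_j\le u+(x_j+1)s$. On $\mathcal G_i$,
Lemma~\ref{lem:edge}(b) gives for it
\[
\Pr\nolimits_i[m_j+S_j<u-Ms]\ge c_0e^{-(x_j+M+1)^2/4}\ge c_0e^{-(M+1)^2}e^{-x_j^2}.
\]
These probabilities sum to more than $k$. The definition of $r_i$ then gives
$r_i\le u-Ms$.

\emph{Step 2: comparison of true and false candidates.} Work on $\mathcal G_i$. Let
$f=\sum_{j\in J\setminus T}p_j$. Since $|T|=k-1$, \eqref{eq:sum} gives
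$\sum_{j\in T}(1-p_j)\ge f-1$. Let $\mathcal Y$ be the set of penalized indices in $T$, so
that $\E|\mathcal Y|=o(k)$. Let $q$ be the least value of $p_j$ on $T\setminus\mathcal Y$,
with $q=1$ if this set is empty.

We claim that $p_j\le q+\tau+o(1)$ for all $j\in J\setminus(T\cup\mathcal X)$. If $j$ is
favored, then $p_j\le\tau$. If it is not, then $m_j\ge R_i^2-\tau s\ge m_{j'}-2\tau s$ for
every $j'\in T\setminus\mathcal Y$. The claim follows because, by Lemma~\ref{lem:edge}(a),
\[
p_j=\Phi\Big(\frac{r_i-m_j}{s\sqrt{\kappa+3}}\Big)+o(1)\qquad\text{uniformly on }J .
\]
Summing separately over $J\setminus(T\cup\mathcal X)$ and $T\setminus\mathcal Y$, we obtain
\begin{align*}
\sum_{j\in J}p_j(1-p_j)
&\ge(1-q)(f-|\mathcal X|)-(\tau+o(1))k+q(f-1-|\mathcal Y|)\\
&\ge f-|\mathcal X|-|\mathcal Y|-1-(\tau+o(1))k .
\end{align*}
By \eqref{eq:couple} and $f\le k$, the left side of the lemma is
$\E[\one_{\mathcal G_i}f]+o(k)$. Take expectations and let $\tau\to0$.
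\end{proof}

\subsection{The bound on false neighbors}\label{sec:thm}

We write $W\le W'+o_P(1)$ if $\Pr[W>W'+\eta]\to0$ for every $\eta>0$.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] For every sequence of signals,
\[
F_\eps\le c_\kappa H+o_P(1).
\]
\item[(ii)] If $\max_iR_i=o(\sigma_{\max}\sqrt D)$, then $F\le c_\kappa H+o_P(1)$. More
generally, $F\le c_\kappa H(\nu)+o_P(1)$ for all deterministic $\nu_j\ge0$ with sum $nk$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Sigma=\sum_{i\in V}\sum_{j\in J_i}\E[e_{ij}h_j]$. By \eqref{eq:couple}, replacing
$e_{ij}$ by $I_{ij}$ changes $\Sigma$ by $o(nk)$. By \eqref{eq:sum}, so does restricting
the terms of each $i$ to the event $\mathcal G_i$. Lemma~\ref{lem:edge}(c),
\eqref{eq:sum} and Lemma~\ref{lem:list} now give
\begin{equation}\label{eq:Sigma}
c_\kappa\Sigma\ \ge\ \sum_{i\in V}\ \sum_{j\in J_i\setminus T_i}\E e_{ij}-o(nk).
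\end{equation}

For (i), recall that the counts have mean $k$ and that $0\le1+h_j\le2$. Using
$J_i\subseteq V'$,
\begin{align*}
nkH=2\sum_j(\N_k(j)-k)_+
&\ge\sum_{j\in V'}(\N_k(j)-k)(1+h_j)\\
&\ge\sum_{i\in V}\sum_{j\in J_i}e_{ij}(1+h_j)-k\sum_{j\in V'}(1+h_j).
\end{align*}
All other edges, including those from points outside $V$, have been discarded here,
which is allowed because $1+h_j\ge0$. By \eqref{eq:closed}, \eqref{eq:mass} and
$\E h_j=o(1)$, the last line has expectation $\Sigma+o(nk)$. Together with
\eqref{eq:redF} and \eqref{eq:Sigma}, this proves $\E F_\eps\le c_\kappa\E H+o(1)$.

For (ii), choose $\omega$ so slow that also $\max_iR_i\le s/\omega^2$. Then $V$ contains
every index. By \eqref{eq:mass}, the expected number of edges $(i,j)$ with
$j\notin J_i$ is $o(nk)$. So the right side of \eqref{eq:Sigma} is $nk\,\E F-o(nk)$, while
\[
nk\,\E H(\nu)\ge\sum_j\E[(\N_k(j)-\nu_j)h_j]=\Sigma+o(nk).
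\]
Hence $\E F\le c_\kappa\E H(\nu)+o(1)$.

It remains to pass from expectations to probabilities. Replace $X_j$ by an
independent copy, and let $\N'_k(j)$ be its new count. The list of $j$ loses at most
$k$ entries. Any other list changes only if $j$ enters or leaves it, and then by a
single exchange. Thus each of $F$, $F_\eps$, $H$ and $H(\nu)$ changes by at most
$2(k+\N_k(j)+\N'_k(j))/(nk)$. Since $\sum_j\N_k(j)^2\le n^2k$, the Efron--Stein
inequality \cite[Theorem 3.1]{Boucheron} bounds each of their variances by
\[
\frac{6}{(nk)^2}\sum_j\big(k^2+2\,\E\N_k(j)^2\big)\le\frac{18}k\to0 .\qedhere
\]
\end{proof}

Since (i) holds along every sequence of signals, it holds uniformly over signals.
It therefore applies also to random signals independent of the noise, with any
dependence among points or coordinates. Under the hypothesis of (ii), if the signal
has $H^0\to0$, then \eqref{eq:easy} gives the two-sided estimate
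\[
H/2-o(1)\le F\le c_\kappa H+o_P(1).
\]

\subsection{On the optimality of the bound}\label{sec:sharp}

For $\kappa\le5$ the i.i.d.\ model of \cite{CFOF} already attains equality in (ii): with
zero signal and $k=n/2$, the limits of $F$ and $H$ are $1/2$ and $2\varphi/\pi$. The next
result covers every kurtosis, and applies to (i) as well.

\begin{theorem}\label{th:sharp}
In each case below there is a sequence of instances with isotropic noise, $n/k$
fixed and $k,d\to\infty$, along which $F_\eps-cH$ converges in probability to a positive
number.
\begin{enumerate}
\item[(i)] The law of $\zeta$ is arbitrary, and either $\kappa>1$ and $c<c_\kappa$, or
$\kappa=1$ and $c<\infty$. Here $\eps>0$ is a suitable constant and
$\max_iR_i=o(\sigma_{\max}\sqrt d)$.
\item[(ii)] The noise is Gaussian, $c<\infty$ is arbitrary, and $\eps=\eps_0/\sqrt d$ for a
suitable constant $\eps_0>0$.
\end{enumerate}
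\end{theorem}

\begin{proof}
In both constructions $\sigma_a=1$, and the signal consists of $m$ blocks of $b$
coincident points. We let first $d\to\infty$ and then $b\to\infty$, and take a diagonal
sequence. The remaining parameters are then fixed close enough to the limits
indicated.

(i) Fix an integer $Q\ge2$, and put $q=1/Q$ and $k=(2Q-1)b$. Let the squared distance
between blocks $g>g'$ be $\sqrt d\,u_{gg'}$, where, with $v=g-g'$,
\[
u_{gg'}=u_{g'g}=M+\begin{cases}
3g\Gamma+v\tau&\text{if }v\le2Q,\\
(3g-1)\Gamma&\text{if $g$ is odd and }2Q<v\le4Q-4,\\
(3m+3)\Gamma&\text{otherwise,}
\end{cases}
\]
and let $u_{gg}=0$. For given $m$ and $\Gamma,\tau>0$, and for large $M$, these are the
squared edge lengths of a nearly regular simplex. So the signal exists once
$d\ge m$, and its diameter is $O(d^{1/4})$.

As $d\to\infty$, the central limit theorem shows that the rankings converge in law to
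those in which a point $i$ of block $g$ gives a point $j$ of block $g'$ the value
\[
u_{gg'}+\sqrt{\kappa-1}\,U_j+2G_{ij}.
\]
Here the $U_j$ and $G_{ij}=G_{ji}$ are independent standard normal variables. As
$b\to\infty$, the law of large numbers shows that the cutoff of $i$ converges to the
number $t_g$ for which the quantities $p_{gg'}=\Phi((t_g-u_{gg'})/\sqrt{\kappa+3})$ sum to
$2Q-1$ over $g'$. Thus $i$ selects a fraction $p_{gg'}$ of block $g'$. Likewise, a point
$j$ of block $g'$ is selected by a fraction $\Pi(p_{gg'},U_j)$ of block $g$, with $\Pi$ as
in \eqref{eq:Pi}.

Now let $\Gamma\to\infty$ and $\tau\to0$, and consider $g\ge4Q$. Then $p_{gg'}\to1$ for
$g'=g$ and for the blocks $g'<g$ in the second case above. On the $2Q$ blocks just
below $g$, the limit is $q$ for odd $g$ and $1-q$ for even $g$. On all other blocks it
is $0$. The true list contains the nearest $2$ of those $2Q$ blocks if $g$ is odd, and
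the nearest $2Q-2$ if $g$ is even. For either parity the list has $2Qq(1-q)b$ false
entries in the limit. For fixed parameters, the entries in the remaining blocks
among the $2Q$ are $\eps$-false for some $\eps>0$.

A point $j$ in a block $g'$ with $4Q\le g'\le m-4Q$ receives from the blocks $g\ge4Q$ the
limiting count
\[
b\,\big[1+(Q-2)+Q\,\Pi(q,U_j)+Q\,\Pi(1-q,U_j)\big]
=k+bQ\,\big[\Pi(q,U_j)-\Pi(q,-U_j)\big].
\]
The last bracket has the sign of $-U_j$ or vanishes, so its mean absolute value is
$2\psi(q)$. The first and last $4Q$ blocks affect $F_\eps$ and $H$ by $O(Q/m)$. Letting
$m\to\infty$, the limits of $F_\eps$ and $H$ approach
\[
\frac{2Q}{2Q-1}\,q(1-q)\qquad\text{and}\qquad\frac{2Q}{2Q-1}\,\psi(q).
\]
By Lemma~\ref{lem:psi}, their ratio is $\pi/(4\varphi)$ for $Q=2$, and at least $1-1/Q$ for
every $Q$. This proves the claim for $\kappa>1$. For $\kappa=1$ we have $\psi=0$.

(ii) Place the blocks along the first coordinate axis, with successive gaps
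alternately $\Lambda\sqrt d$ and $\Lambda\sqrt d+\tau$, and let $k=2b$. As $d\to\infty$, a point
$i$ of an interior block selects its own block and $b$ points of the two adjacent
blocks. In the limit it orders the latter by
\[
\pm(\zeta_{j1}-\zeta_{i1})+\tau\one\{j\text{ is in the farther block}\}
+(\sqrt2\,U_j+2G_{ij})/(2\Lambda),
\]
where the plus sign refers to the block on the right, and the $U_j,G_{ij}$ are
independent of the first coordinates. Let $b\to\infty$, and then $\Lambda\to\infty$ and
$\tau\to0$. The limiting cutoff $t$ solves $\Phi(\zeta_{i1}+t)+1-\Phi(\zeta_{i1}-t)=1$, so
$t=0$. Away from the ends, a point $j$ is therefore selected by its own block, by a
fraction $1-\Phi(\zeta_{j1})$ of the block on its left, and by a fraction $\Phi(\zeta_{j1})$
of the block on its right. Its limiting count is $k$, so the limit of $H$ is $O(1/m)$.
On average a quarter of the edges from interior blocks go to the farther adjacent
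block, and these are $\eps$-false when $\eps_0<\tau/\Lambda$.
\end{proof}

For bounded $n/k$, the bound thus holds whenever $\eps\sqrt D\to\infty$, and it fails
with every constant if $\eps\sqrt D\to0$. The case $\kappa=1$ is that of noise with
constant norm. It shows that a graph can then be free of hubs and still contain many
false edges. In particular, the theorem gives no guarantee when $H$ is measured
after a transformation designed to remove hubs.

\section{On the concentration and accuracy of CFOF}\label{sec:cfof}

We now translate Theorem~\ref{th:main} into statements about the score.
Section~\ref{sec:conc} concerns its concentration and Section~\ref{sec:acc} its error.

\subsection{Concentration of the scores}\label{sec:conc}

\begin{theorem}\label{th:cert}
Under Assumption~\ref{ass}, every sequence of signals satisfies
\[
F_\eps\le2c_\kappa\inf_{t>0}(t+A_t)+o_P(1).
\]
If $k=\lceil\varrho n\rceil$ and CFOF concentrates at $\varrho$, then $F_\eps\to0$ in
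probability.
\end{theorem}

\begin{proof}
Combine Theorem~\ref{th:main}(i) with Lemma~\ref{lem:cfof}.
\end{proof}

Call a sequence of instances \emph{noise-dominated} if $\kappa>1$, $n,D\to\infty$, and the
diameter of the signal is $o(\sigma_{\max}\sqrt D)$. No relation between $n$ and $D$ is
required, and no moment beyond the fourth. Distances concentrate in this regime, but
the signal may still determine the neighbors, as Section~\ref{sec:dc} shows.

\begin{theorem}\label{th:iff}
Consider a noise-dominated sequence and an open interval $\mathcal I\subseteq(0,1)$. The
CFOF score of the data concentrates at every $\varrho\in\mathcal I$ if and only if, for
every $\varrho\in\mathcal I$, the CFOF score of the signal concentrates at $\varrho$ and
$F\to0$ in probability for $k=\lceil\varrho n\rceil$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:main}(ii) and \eqref{eq:easy}, at each fixed $\varrho$ we have $H\to0$ if
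and only if both $F\to0$ and $H^0\to0$. Apply Lemma~\ref{lem:cfof} to the data and to
the signal.
\end{proof}

The proof shows that concentration at a single $\varrho$ already forces $H^0\to0$. For
the zero signal, ties are broken by index and $H^0\to2(1-\varrho)$. So CFOF concentrates
at no $\varrho$ when $\kappa>1$. This recovers the non-concentration theorem of
\cite{CFOF}, for any joint growth of $n$ and $d$.

\subsection{Accuracy of the scores}\label{sec:acc}

A useful score should be close to the value it would have without noise. We compare
its mean error, over all points and resolutions, with the mean error of the
normalized ranks:
\[
\mathcal E_{\rm score}=\frac1{n^2}\sum_{j,k=1}^n\frac{|C_k(j)-C^0_k(j)|}n,\qquad
\mathcal E_{\rm rank}=\frac1{n^2}\sum_{i,j=1}^n\frac{|\rk_i(j)-\rk_i^0(j)|}n .
\]

\begin{theorem}\label{th:error}
For every noise-dominated sequence,
\[
\frac{\mathcal E_{\rm rank}}{2c_\kappa}-o_P(1)\ \le\ \mathcal E_{\rm score}\ \le\
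\mathcal E_{\rm rank}.
\]
\end{theorem}

\begin{proof}
The difference $|C_k(j)-C_k^0(j)|$ is the number of $K\in\{1,\dots,n\}$ for which exactly
one of the inequalities $\N_K(j)\ge k$ and $\N_K^0(j)\ge k$ holds. Summing over $k$ gives
$\sum_K|\N_K(j)-\N_K^0(j)|$. Similarly, $|\rk_i(j)-\rk_i^0(j)|$ is the number of $K$ for
which $j$ belongs to exactly one of $\NN_K(i)$ and $\NN_K^0(i)$. Write $F^{(K)}$ and
$H^{(K)}$ for the values of $F$ and $H(\N_K^0)$ at neighborhood size $K$. Then
\[
\mathcal E_{\rm score}=\frac1{n^2}\sum_{K=1}^nKH^{(K)},\qquad
\mathcal E_{\rm rank}=\frac2{n^2}\sum_{K=1}^nKF^{(K)} .
\]
The upper bound is \eqref{eq:easy}. For the lower bound fix $\varrho>0$.
Theorem~\ref{th:main}(ii) applies along every sequence with $\varrho n\le K<n$, so
$\E(F^{(K)}-c_\kappa H^{(K)})_+\to0$ uniformly in that range. The term $K=n$ vanishes, and
the terms $K<\varrho n$ contribute at most $\varrho$ to
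$\mathcal E_{\rm rank}/2-c_\kappa\mathcal E_{\rm score}$. Let $\varrho\to0$.
\end{proof}

In this regime CFOF recovers its noiseless values on average if and only if the
individual neighbor rankings do. Pooling $n$ rankings gains at most the factor
$2c_\kappa$, however large $n$ is.

\section{Conclusions}\label{sec:concl}

For every signal observed in high-dimensional noise of the kind considered here, the
unevenness of the reverse neighbor counts bounds the fraction of neighbors that are
false by more than a small tolerance. The optimal constant depends only on the
kurtosis of the noise. This gives a sufficient condition for nearest neighbors to be
meaningful which can be read off the observed graph. It also gives the concentration
of CFOF an interpretation: concentration certifies the graph, while spread may come
from the signal or from the noise.

The results are asymptotic, and we have not worked out explicit finite-sample error
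terms. The bound concerns the bulk of the edges and does not certify individual
outliers. All points are assumed to have the same noise distribution. Noise levels
that vary between points, bounded neighborhood sizes and other Minkowski distances
remain to be studied.

\end{document}
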